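# Identifying Active Manifolds in Banach Spaces via the Schur Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification theorem of Hare and Lewis concerns a nondegenerate critical point of a prox-regular, partly smooth function on Euclidean space. It says that approximate critical points converging to this point, in position and in value, eventually lie on the active manifold. We determine how far the theorem extends to Banach spaces. For a $\mathcal C^2$ manifold of positive dimension, it holds for all such functions if and only if the quotient of the space by the tangent space has the Schur property. For an individual prox-regular function that is smooth along the manifold, we give a necessary and sufficient condition valid in every Banach space. If the function is prox-regular and partly smooth all along the manifold, and the quotient is an Asplund space or $L^1$ of a finite measure, then identification fails at most on a meagre subset of the manifold. If the quotient is $C[0,1]$, it can fail everywhere, even for a continuous convex function.

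*Keywords:* Nonsmooth optimization, partly smooth, prox-regular, identifiable manifold, Schur property, Asplund space

*2020 Mathematics Subject Classification:* Primary: 49J52, 90C48, Secondary: 90C31, 46B20

## 1. Introduction

Burke and Moré [1] proved in 1988 that approximately stationary points, converging to a nondegenerate solution of a polyhedrally constrained problem, reach the optimal face after finitely many steps. Five years later Wright [16] replaced faces by curved surfaces of convex sets.

In 2004 Hare and Lewis [7] removed convexity, using the partial smoothness of [8] and the prox-regularity of [13]. Their main theorem [7, Thms 4.1 and 5.3] concerns a function $f$ on $\mathbf R^m$ that is prox-regular and $\mathcal C^2$-partly smooth at $\bar x$ relative to a manifold $\mathcal M$, with $0\in\operatorname{rint}\partial f(\bar x)$. It states that if $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$, then

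$$x_k\in\mathcal M\ \text{ for all large }k\quad\Longleftrightarrow\quad \operatorname{dist}(0,\partial f(x_k))\to0. \tag{1}$$

The Euclidean theory has since been sharpened. Drusvyatskiy and Lewis [4] showed that localized forms of these hypotheses are also necessary. Qin and Liang [15] treated set-valued operators, and in 2026 Wu, Lee and Xie [17, Lemma 3.5] proved identification for $\mathcal C^1$ manifolds.

Less is known in infinite dimensions. Lewis and Tian [9] derive consequences of identifiability in complete metric spaces, taking the property as a hypothesis. Identification itself has been proved for $\ell^1$ regularization in Hilbert space [6], for the total variation of measures [5], and for a class of convex regularizers described through extreme points [2]. We know of no earlier result deciding whether partial smoothness and prox-regularity imply (1) in a Banach space. We settle this question here. As in [7], continuity of the subdifferential is understood in the pointwise (Painlevé–Kuratowski) sense.

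In Section 3 we characterize identification in an arbitrary Banach space, for a prox-regular function that is $\mathcal C^1$ along a $\mathcal C^1$ manifold. The condition is that certain multiplier sets contain a common ball.

Section 4 contains the main result, Theorem 4.3. The Hare–Lewis theorem holds in a Banach space $X$ whenever $X/T_{\mathcal M}(\bar x)$ has the *Schur property*, meaning that its weakly convergent sequences converge in norm. For every other $\mathcal C^2$ manifold of positive dimension there is a counterexample. Thus the theorem holds for all manifolds of finite codimension, and for all finite-dimensional manifolds in $\ell^1$, but it fails for a line in $\ell^2$.

In Section 5 we show that such failures are exceptional in many spaces. Suppose $f$ is prox-regular and partly smooth at every point of $\mathcal M$, and the quotient is an Asplund space (a Hilbert space, for instance) or $L^1$ of a finite measure. Then, outside a meagre subset of $\mathcal M$, identification holds for every subgradient in the relative interior. Section 6 gives consequences for projections and for weakly convergent sequences.

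The counterexamples are collected in Section 7. They also show that in Hilbert space the active manifold of a convex function need not be unique, and that the result of Section 5 fails when the quotient is $C[0,1]$.

## 2. Notation

Throughout, $X$ is a real Banach space and $f:X\to(-\infty,+\infty]$ is lower semicontinuous. Derivatives are Fréchet derivatives, $B(x,r)$ is a closed ball with $r>0$, and $\rightharpoonup$ denotes weak convergence. We write $\operatorname{rint}C$ for the norm interior of a convex set $C$ relative to its affine span. The *regular subdifferential* at a point where $f$ is finite is

$$\hat\partial f(x):=\{v\in X^*: f(x')\ge f(x)+\langle v,x'-x\rangle+o(\|x'-x\|)\}.$$

The symbol $\partial f$ denotes a fixed choice among the following: the Clarke subdifferential $\partial_Cf$ or, if $X$ is Asplund, the regular or the limiting subdifferential. The last is the choice made in [7]. Each is empty where $f$ is infinite, and each has two standard properties.

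**(S1)** $\hat\partial f\subseteq\partial f\subseteq\partial_Cf$, and all three equal the convex subdifferential when $f$ is convex.

**(S2)** If $f(z)$ is finite and $z$ locally minimizes $f-v+c\|\cdot-z\|$, where $v\in X^*$ and $c>0$, then some sequence $x_k\to z$ satisfies $f(x_k)\to f(z)$ and $\limsup_k\operatorname{dist}(v,\partial f(x_k))\le c$.

For (S1) see [3, Ch. 2] and [10, Thm 3.57]. Property (S2) follows from the sum rules [3, Thm 2.9.8] and [10, Thm 2.33]. All notions are applied to a closed set $S$ through its indicator function $\delta_S$, with $N_S:=\partial\delta_S$.

**Definition 2.1 (prox-regularity).** The function $f$ is *prox-regular at $\bar x$ for* $\bar v\in\partial f(\bar x)$ if there exist $\varepsilon,\rho>0$ such that

$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac\rho2\|x'-x\|^2 \tag{2}$$

whenever $x,x'\in B(\bar x,\varepsilon)$, $|f(x)-f(\bar x)|\le\varepsilon$ and $v\in\partial f(x)\cap B(\bar v,\varepsilon)$. It is *prox-regular at* $\bar x$ if this holds for each $\bar v\in\partial f(\bar x)$.

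Inequality (2) implies in particular that $\bar v\in\hat\partial f(\bar x)$.

A set $\mathcal M$ is a $\mathcal C^p$ *manifold about* $\bar x\in\mathcal M$ ($p\ge1$) if $\mathcal M\cap U=h^{-1}(0)$, where $U$ is an open neighbourhood of $\bar x$ and $h$ is a $\mathcal C^p$ map from $U$ to a Banach space $Y$ with $Dh(\bar x)$ surjective. After shrinking $U$, every $Dh(x)$ is surjective, and there is a constant $\kappa\ge1$ such that

$$\kappa^{-1}\|\eta\|\le\|Dh(x)^*\eta\|\le\kappa\|\eta\|,\qquad \kappa^{-1}\|h(x)\|\le\operatorname{dist}(x,\mathcal M)\le\kappa\|h(x)\| \tag{3}$$

for all $x\in U$ and $\eta\in Y^*$. The last inequality comes from the Lyusternik–Graves theorem: a $\mathcal C^1$ map is metrically regular around any point where its derivative is surjective [10, Thm 1.57].

For $x\in\mathcal M\cap U$ the tangent and normal spaces are

$$T_{\mathcal M}(x)=\ker Dh(x),\qquad N_{\mathcal M}(x)=T_{\mathcal M}(x)^\perp=Dh(x)^*Y^*.$$

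We call $X/T_{\mathcal M}(x)$ the *transverse space*. It is isomorphic to $Y$. Tangent spaces are not assumed to be complemented.

We say $f$ is $\mathcal C^p$ *on $\mathcal M$ near* $\bar x$ if, after shrinking $U$ again, $f$ agrees on $\mathcal M\cap U$ with a $\mathcal C^p$ function $g:U\to\mathbf R$. The symbols $U,Y,g,h,\kappa$ keep these meanings below.

**Definition 2.2 (partly smooth).** Let $\mathcal M$ be a $\mathcal C^p$ manifold about $\bar x$. Then $f$ is $\mathcal C^p$*-partly smooth at $\bar x$ relative to* $\mathcal M$ if the following hold.

(i) **(smoothness)** $f$ is $\mathcal C^p$ on $\mathcal M$ near $\bar x$.

(ii) **(regularity)** $\partial f(x)=\hat\partial f(x)\ne\emptyset$ for all $x\in\mathcal M$ near $\bar x$.

(iii) **(sharpness)** The subspace parallel to the affine span of $\partial f(\bar x)$ is $N_{\mathcal M}(\bar x)$.

(iv) **(sub-continuity)** Whenever $x_k\to\bar x$ in $\mathcal M$, each element of $\partial f(\bar x)$ is a norm limit of vectors $v_k\in\partial f(x_k)$, and all norm cluster points of sequences $v_k\in\partial f(x_k)$ lie in $\partial f(\bar x)$.

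Our positive results use only the first half of (iv), called *inner semicontinuity*. Our counterexamples satisfy the second half even for weak\* cluster points.

The next term follows [4].

**Definition 2.3 (identifiable).** The set $\mathcal M$ is *identifiable at $\bar x$ for* $\bar v\in\partial f(\bar x)$ if the conditions $x_k\to\bar x$, $f(x_k)\to f(\bar x)$ and $\operatorname{dist}(\bar v,\partial f(x_k))\to0$ imply $x_k\in\mathcal M$ for all large $k$.

To compare subdifferentials at different points, we move them into the fixed space $Y^*$. Suppose $f$ is $\mathcal C^1$ on $\mathcal M$ near $\bar x$. For $x\in\mathcal M\cap U$ define

$$w(x,\eta):=\nabla g(x)+Dh(x)^*\eta,\qquad \Lambda(x):=\{\eta\in Y^*:w(x,\eta)\in\hat\partial f(x)\}.$$

The *multiplier set* $\Lambda(x)$ is convex, and

$$\hat\partial f(x)=\{w(x,\eta):\eta\in\Lambda(x)\}. \tag{4}$$

Indeed, (3) gives $\operatorname{dist}(x+\tau d,\mathcal M)=o(\tau)$ for each $d\in T_{\mathcal M}(x)$. Since $f=g$ on $\mathcal M\cap U$, each $v\in\hat\partial f(x)$ satisfies $\langle v-\nabla g(x),d\rangle\le0$. Hence $v-\nabla g(x)\in N_{\mathcal M}(x)$.

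Given $\bar v\in\hat\partial f(\bar x)$, we write $\bar\eta$ for the unique multiplier with $\bar v=w(\bar x,\bar\eta)$. Finally, if $z_k\to\bar x$ in $\mathcal M$ and $\{\zeta_k\}\subseteq Y^*$ is bounded, then for any $\eta_k\in Y^*$,

$$w(z_k,\eta_k)-w(\bar x,\zeta_k)=Dh(z_k)^*(\eta_k-\zeta_k)+o(1). \tag{5}$$

By (3), the left side tends to zero exactly when $\eta_k-\zeta_k$ does.

## 3. The Uniform Multiplier Theorem

This section characterizes identifiability without assuming partial smoothness. Throughout it, $\mathcal M$ is a $\mathcal C^1$ manifold about $\bar x$, and $f$ is $\mathcal C^1$ on $\mathcal M$ near $\bar x$.

We need two lemmas. The first adds two prox-regularity inequalities, as in the Euclidean proof of [17, Lemma 3.5]. That proof then extracts a convergent subsequence of unit directions. We have no such compactness, so we retain the whole sequence of directions.

**Lemma 3.1 (escape directions).** *Suppose $f$ is prox-regular at $\bar x$ for $\bar v$, and $\mathcal M$ is not identifiable at $\bar x$ for $\bar v$. Then there exist $\delta>0$, points $z_k\to\bar x$ in $\mathcal M$, and unit vectors $y_k\in Y$ such that*

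$$\limsup_k\,\langle\eta_k-\bar\eta,y_k\rangle\le0 \tag{6}$$

*whenever $\eta_k\in\Lambda(z_k)\cap B(\bar\eta,\delta)$ for all large $k$.*

**Proof.** There are points $x_k\in U\setminus\mathcal M$ and subgradients $v_k\in\partial f(x_k)$ with $(x_k,f(x_k),v_k)\to(\bar x,f(\bar x),\bar v)$. Put $\tau_k:=\|h(x_k)\|>0$ and $y_k:=h(x_k)/\tau_k$. By (3) we can choose $z_k\in\mathcal M$ with $\|x_k-z_k\|\le2\kappa\tau_k$. Then $z_k\to\bar x$ and $f(z_k)\to f(\bar x)$. Continuity of $Dh$ gives

$$Dh(z_k)(x_k-z_k)=h(x_k)-h(z_k)+o(\tau_k)=\tau_ky_k+o(\tau_k).$$

Take $\varepsilon,\rho$ from Definition 2.1 and set $\delta:=\varepsilon/(2\kappa)$. Given $\eta_k$ as in the statement, put $w_k:=w(z_k,\eta_k)\in\partial f(z_k)$. By (3) and (5), $w_k\in B(\bar v,\varepsilon)$ for large $k$. Adding inequality (2) at $(z_k,w_k)$ to inequality (2) at $(x_k,v_k)$ yields

$$\langle w_k-v_k,x_k-z_k\rangle\le\rho\|x_k-z_k\|^2=o(\tau_k).$$

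By (5), $w_k-v_k=Dh(z_k)^*(\eta_k-\bar\eta)+o(1)$. The left side therefore equals $\tau_k\langle\eta_k-\bar\eta,y_k\rangle+o(\tau_k)$. Dividing by $\tau_k$ proves (6). □

The second lemma adapts the Ekeland argument of Lewis and Tian [9, Thm 2.6].

**Lemma 3.2 (linear growth).** *If $\mathcal M$ is identifiable at $\bar x$ for $\bar v\in\hat\partial f(\bar x)$, then for some $c>0$,*

$$f(x)\ge g(x)+\langle\bar\eta,h(x)\rangle+c\operatorname{dist}(x,\mathcal M)\quad\text{for all }x\text{ near }\bar x. \tag{7}$$

**Proof.** Choose $c>0$ so that $\operatorname{dist}(\bar v,\partial f(x))\ge3c$ whenever $x\notin\mathcal M$, $\|x-\bar x\|<c$ and $|f(x)-f(\bar x)|<c$. Put $L:=g+\langle\bar\eta,h(\cdot)\rangle$ and $\varphi:=f-L$. Then $\nabla L(\bar x)=\bar v$, $0\in\hat\partial\varphi(\bar x)$, and $\varphi$ vanishes on $\mathcal M\cap U$. On a small ball $B(\bar x,R)\subseteq U$ we thus have

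$$\|\nabla L(x)-\bar v\|\le c\qquad\text{and}\qquad\varphi(x)\ge-\frac c2\|x-\bar x\|.$$

Suppose $x_k\to\bar x$ and $\varphi(x_k)<c\operatorname{dist}(x_k,\mathcal M)$. Ekeland's principle gives points $z_k$ that minimize $\varphi+c\|\cdot-z_k\|$ over $B(\bar x,R)$ and satisfy

$$\varphi(z_k)+c\|z_k-x_k\|\le\varphi(x_k)<c\operatorname{dist}(x_k,\mathcal M)\le c\|x_k-\bar x\|.$$

The strict inequality shows $z_k\notin\mathcal M$. The lower bound on $\varphi$ gives $\|z_k-x_k\|\le\|x_k-\bar x\|+\frac12\|z_k-\bar x\|$, and hence $\|z_k-\bar x\|\le4\|x_k-\bar x\|$. Consequently $z_k\to\bar x$, $\varphi(z_k)\to0$ and $f(z_k)\to f(\bar x)$.

Fix a large $k$. Since $L-\bar v$ is $c$-Lipschitz on the ball, $z_k$ locally minimizes $f-\bar v+2c\|\cdot-z_k\|$. By (S2) there are points $x$, arbitrarily close to $z_k$ in position and value, with $\operatorname{dist}(\bar v,\partial f(x))<3c$. As $U\setminus\mathcal M$ is open, this contradicts the choice of $c$. □

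**Theorem 3.3 (uniform multipliers).** *Let $X$ be any Banach space and $\mathcal M$ a $\mathcal C^1$ manifold about $\bar x$. Suppose $f$ is $\mathcal C^1$ on $\mathcal M$ near $\bar x$, and prox-regular at $\bar x$ for $\bar v=w(\bar x,\bar\eta)$. The following are equivalent.*

(i) *$\mathcal M$ is identifiable at $\bar x$ for $\bar v$.*

(ii) *For some $r>0$, we have $B(\bar\eta,r)\subseteq\Lambda(x)$ for all $x\in\mathcal M$ near $\bar x$.*

(iii) *Inequality (7) holds for some $c>0$.*

**Proof.** Lemma 3.2 shows (i) implies (iii).

Assume (iii) and let $\eta\in B(\bar\eta,c/\kappa)$. By (3), we have $f\ge g+\langle\eta,h(\cdot)\rangle$ on an open neighbourhood of $\bar x$ independent of $\eta$, with equality on $\mathcal M$. So $w(x,\eta)\in\hat\partial f(x)$ at each point $x\in\mathcal M$ of this neighbourhood, which gives (ii).

Finally, suppose (ii) holds and (i) fails. Take $\delta,z_k,y_k$ from Lemma 3.1, and unit functionals $u_k\in Y^*$ with $\langle u_k,y_k\rangle=1$. The multipliers $\eta_k:=\bar\eta+\min\{r,\delta\}u_k$ violate (6). □

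## 4. Identification for Partly Smooth Functions

Sharpness and the condition $\bar v\in\operatorname{rint}\partial f(\bar x)$ place a ball about $\bar\eta$ inside the single set $\Lambda(\bar x)$. By Theorem 3.3, the question is whether sub-continuity carries such a ball to the neighbouring sets. The next lemma shows that any obstruction produces a weakly null sequence of unit vectors.

**Lemma 4.1 (weak escape).** *In the setting of Lemma 3.1, suppose also that $f$ is $\mathcal C^1$-partly smooth at $\bar x$ relative to $\mathcal M$, and $\bar v\in\operatorname{rint}\partial f(\bar x)$. Then $y_k\rightharpoonup0$, and*

$$\limsup_k\,\langle\eta_k,y_k\rangle\le0 \tag{8}$$

*for every bounded sequence with $\eta_k\in\Lambda(z_k)$ for all large $k$.*

**Proof.** Regularity, sharpness and (4) give $\bar\eta\in\operatorname{int}\Lambda(\bar x)$. Regularity, inner semicontinuity and (5) show that every element of $\Lambda(\bar x)$ is a norm limit of elements of $\Lambda(z_k)$.

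Let $\zeta\in Y^*$, and choose $t>0$ with $t\|\zeta\|<\delta$ and $\bar\eta+t\zeta\in\Lambda(\bar x)$. Applying (6) to multipliers converging to $\bar\eta+t\zeta$ gives $\limsup_k\langle\zeta,y_k\rangle\le0$. The same holds for $-\zeta$, so $y_k\rightharpoonup0$.

Now let $\eta_k\in\Lambda(z_k)$ be bounded, and choose $\bar\eta_k\in\Lambda(z_k)$ converging to $\bar\eta$. For a small fixed $\lambda\in(0,1)$, convexity gives

$$\bar\eta_k+\lambda(\eta_k-\bar\eta_k)\in\Lambda(z_k)\cap B(\bar\eta,\delta)\quad\text{for all large }k.$$

By (6), $\limsup_k\langle\eta_k-\bar\eta,y_k\rangle\le0$. Since $\langle\bar\eta,y_k\rangle\to0$, this is (8). □

We call $\bar x$ a *stable point* if the sets $\Lambda(x)$, for $x\in\mathcal M$ near $\bar x$, contain a common ball. The centre of the ball is arbitrary, so stability does not refer to any subgradient.

**Theorem 4.2 (stable points).** *Let $X$ be any Banach space. Suppose $f$ is $\mathcal C^1$-partly smooth at $\bar x$ relative to $\mathcal M$, and prox-regular at $\bar x$ for $\bar v\in\operatorname{rint}\partial f(\bar x)$. The following are equivalent.*

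(i) *$\mathcal M$ is identifiable at $\bar x$ for $\bar v$.*

(ii) *$\bar x$ is a stable point.*

(iii) *Inner semicontinuity is uniform near $\bar v$: for some $s>0$,*

$$\sup\{\operatorname{dist}(v,\partial f(x)):v\in\partial f(\bar x)\cap B(\bar v,s)\}\to0\quad\text{as }x\to\bar x\text{ in }\mathcal M.$$

**Proof.** Assume (i), and take $r$ from Theorem 3.3. Then (ii) is immediate. Each $v\in\partial f(\bar x)\cap B(\bar v,r/\kappa)$ equals $w(\bar x,\eta)$ for some $\eta\in B(\bar\eta,r)$. For $x\in\mathcal M$ near $\bar x$ we thus have $\operatorname{dist}(v,\partial f(x))\le\|w(x,\eta)-w(\bar x,\eta)\|$. The right side tends to zero uniformly in $\eta$, so (iii) holds.

Now suppose (i) fails. Take $\delta,z_k,y_k$ from Lemma 3.1, and unit functionals $u_k$ with $\langle u_k,y_k\rangle=1$.

If the sets $\Lambda(z_k)$ eventually contained a ball $B(\eta,r)$, Lemma 4.1 would give $\langle\eta+ru_k,y_k\rangle\to r$, contrary to (8). So (ii) fails.

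If (iii) held, we could choose $0<t<\min\{\delta,s/\kappa\}$ with $B(\bar\eta,t)\subseteq\Lambda(\bar x)$. Applying (iii) to the vectors $w(\bar x,\bar\eta+tu_k)$ and using (5), we would find $\eta_k\in\Lambda(z_k)$ with $\eta_k-\bar\eta-tu_k\to0$. This contradicts (6), so (iii) fails as well. □

Our main result says when these conditions are automatic.

**Theorem 4.3 (identification in Banach space).** *Let $\mathcal M$ be a $\mathcal C^p$ manifold about a point $\bar x$ of a Banach space $X$, and put $T:=T_{\mathcal M}(\bar x)$.*

(a) *Suppose $p\ge1$, and either $X/T$ has the Schur property or $T=\{0\}$. Let $f$ be $\mathcal C^1$-partly smooth at $\bar x$ relative to $\mathcal M$, and prox-regular at $\bar x$ for $\bar v\in\operatorname{rint}\partial f(\bar x)$. If $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$, then*

$$x_k\in\mathcal M\ \text{ for all large }k\quad\Longleftrightarrow\quad\operatorname{dist}(\bar v,\partial f(x_k))\to0.$$

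(b) *Suppose $p\ge2$, $T\ne\{0\}$, and $X/T$ lacks the Schur property. Then there is a function $f$ that is Lipschitz near $\bar x$, prox-regular at $\bar x$, and $\mathcal C^p$-partly smooth there relative to $\mathcal M$, with $0\in\operatorname{rint}\partial f(\bar x)$, such that $\mathcal M$ is not identifiable at $\bar x$ for $0$. If $\mathcal M$ is a closed affine subspace, $f$ can be chosen convex and continuous on $X$.*

**Proof.** In (a), the forward implication follows from inner semicontinuity, and the reverse implication is identifiability. If identifiability fails, Lemma 4.1 produces a weakly null sequence of unit vectors in $Y$, so $X/T$ is not a Schur space. If $T=\{0\}$, the inverse function theorem shows $\bar x$ is isolated in $\mathcal M$. It is then a stable point, because $\bar\eta\in\operatorname{int}\Lambda(\bar x)$, and Theorem 4.2 applies.

Part (b) is proved in Example 7.1. □

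For $X=\mathbf R^m$, part (a) recovers the identification results of [7, Thm 5.3] and, under Definition 2.2, [17, Lemma 3.5]. It also covers every manifold of finite codimension in any Banach space. In $\ell^1$ it covers every manifold with complemented tangent space, since closed subspaces of $\ell^1$ have the Schur property.

Reflexive Schur spaces are finite-dimensional. So for a $\mathcal C^2$ manifold of positive dimension in a reflexive space, the Hare–Lewis theorem holds precisely when the codimension is finite.

Taking $f=\delta_S$ in part (a) extends [7, Thm 4.1].

**Corollary 4.4 (identification for sets).** *Let the closed set $S$ be $\mathcal C^1$-partly smooth at $\bar x$ relative to $\mathcal M$, and prox-regular at $\bar x$ for $\bar n\in\operatorname{rint}N_S(\bar x)$. Suppose $X/T_{\mathcal M}(\bar x)$ has the Schur property. If $x_k\to\bar x$, $d_k\to\bar n$ and $\operatorname{dist}(d_k,N_S(x_k))\to0$, then $x_k\in\mathcal M$ for all large $k$.*

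## 5. Generic Identification

Theorem 4.3(b) produces a failure at one point. We now assume partial smoothness and prox-regularity along the whole manifold, and ask how many points can be bad. The following class of transverse spaces lets us treat several cases together.

**Definition 5.1 (admissible space).** A Banach space $Y$ is *admissible* if some seminorm $q$ on $Y^*$ has the following two properties.

(i) Every nonempty bounded subset of $Y^*$ has nonempty relatively weak\* open subsets of arbitrarily small $q$-diameter.

(ii) If $\{\eta_k\}\subseteq Y^*$ is bounded, $q(\eta_k)\to0$, and $y_k\rightharpoonup0$ in $Y$, then $\langle\eta_k,y_k\rangle\to0$.

Admissibility is preserved by isomorphisms.

**Example 5.2 (Schur, Asplund and $L^1$ spaces).** Schur spaces are admissible, with $q=0$.

Asplund spaces, which include all reflexive spaces, are admissible with $q$ the dual norm. Property (ii) is clear, and (i) is a theorem of Namioka and Phelps [11] (see [12, Thm 2.32]).

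For a finite measure $\mu$, the space $L^1(\mu)$ is admissible with $q$ the $L^2$ norm on $L^\infty(\mu)$. A bounded subset of $L^\infty(\mu)$ is bounded in the Hilbert space $L^2(\mu)$, and so has nonempty relatively $L^2$-weakly open subsets of small $q$-diameter. These are relatively weak\* open, because $L^2(\mu)\subseteq L^1(\mu)$. In (ii), the sequence $\{y_k\}$ is bounded and uniformly integrable by the Dunford–Pettis theorem, while $\{\eta_k\}$ is uniformly bounded and tends to zero in measure. Hence $\int\eta_ky_k\,d\mu\to0$.

The next lemma is the usual argument with minimal compact-valued maps (compare [12, Ch. 7]).

**Lemma 5.3.** *Let $Y$ be admissible and $V$ a nonempty completely metrizable space. Suppose $\Gamma:V\rightrightarrows Y^*$ has nonempty values lying in a fixed ball, and its graph is closed when $Y^*$ has the weak\* topology. Then there exist a point $x\in V$ and a selection $\eta(z)\in\Gamma(z)$ such that $q(\eta(z)-\eta(x))\to0$ as $z\to x$.*

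**Proof.** By Zorn's lemma and weak\* compactness, we may assume the graph of $\Gamma$ is minimal among closed graphs with nonempty values.

Let $V'\subseteq V$ be nonempty and open, and let $j\ge1$. Choose a weak\* open set $W$ such that $\Gamma(V')\cap W$ is nonempty and has $q$-diameter at most $1/j$. Removing $V'\times W$ from the graph leaves a strictly smaller closed set. By minimality,

$$V'':=\{z\in V':\Gamma(z)\subseteq W\}$$

is nonempty. It is open, because the graph is closed and the ball is weak\* compact. Moreover $\Gamma(V'')$ has $q$-diameter at most $1/j$.

Therefore the union $O_j$ of all open sets whose image has $q$-diameter at most $1/j$ is dense in $V$. Baire's theorem gives a point $x\in\bigcap_jO_j$, and any selection has the required property there. □

**Theorem 5.4 (generic identification).** *Suppose that at each point of $\mathcal M$ the function $f$ is prox-regular and $\mathcal C^1$-partly smooth relative to $\mathcal M$, and the transverse space is admissible. Then the set*

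$$E:=\{x\in\mathcal M:\ \text{for some }v\in\operatorname{rint}\partial f(x),\ \mathcal M\text{ is not identifiable at }x\text{ for }v\}$$

*is meagre in $\mathcal M$. If $\operatorname{rint}\partial f(x)\ne\emptyset$ for all $x\in\mathcal M$, then $E$ is closed and nowhere dense in $\mathcal M$.*

**Proof.** Both assertions are local, the first by the Banach category theorem. So we may assume $\mathcal M=h^{-1}(0)\subseteq U$ and use the same $g$ and $h$ at every point. In particular $\mathcal M$ is completely metrizable. The set $G$ of stable points is open in $\mathcal M$, and Theorem 4.2 gives

$$E=\{x\in\mathcal M:\operatorname{int}\Lambda(x)\ne\emptyset\}\setminus G.$$

For $n\ge1$ and $x\in\mathcal M$, let $\Gamma_n(x)$ consist of those $\eta\in Y^*$ with $\|\eta\|\le n$ such that

$$f(x')\ge g(x)+\langle w(x,\eta),x'-x\rangle+\frac1n\|Dh(x)(x'-x)\|-n\|x'-x\|^2 \tag{9}$$

whenever $\|x'-x\|<1/n$. For fixed $x'$, the right side is jointly continuous in $(x,\eta)$ when the ball of $Y^*$ has the weak\* topology. So $\Gamma_n$ has closed graph. By compactness, $F_n:=\{x:\Gamma_n(x)\ne\emptyset\}$ is closed in $\mathcal M$.

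If $\eta\in\Gamma_n(x)$, then (9) shows $B(\eta,1/n)\subseteq\Lambda(x)$. Conversely, let $\eta\in\operatorname{int}\Lambda(x)$. Prox-regularity at $x$ for $w(x,\eta)$ gives (2), with common constants, for all the subgradients $w(x,\eta+\zeta)$ with $\zeta$ in a small ball about zero. Taking the supremum over $\zeta$ shows $\eta\in\Gamma_n(x)$ for large $n$. Hence

$$E=\bigcup_n\,(F_n\setminus G).$$

We claim each closed set $F_n\setminus G$ has empty interior in $\mathcal M$. Suppose it contains a nonempty open subset $V$ of $\mathcal M$. Lemma 5.3 gives $x\in V$ and a selection $\eta(z)\in\Gamma_n(z)$ on $V$ that is $q$-continuous at $x$.

Since $x\in E$, Lemmas 3.1 and 4.1 apply at $x$. They provide points $z_k\to x$, which eventually lie in $V$, and unit vectors $y_k\rightharpoonup0$ satisfying (8). Choose unit functionals $u_k$ with $\langle u_k,y_k\rangle=1$. The multipliers $\eta_k:=\eta(z_k)+u_k/n\in\Lambda(z_k)$ are bounded, and Definition 5.1(ii) gives

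$$\langle\eta_k,y_k\rangle=\langle\eta(z_k)-\eta(x),y_k\rangle+\langle\eta(x),y_k\rangle+\frac1n\ \to\ \frac1n.$$

This contradicts (8). The claim follows, and $E$ is meagre.

If all the relative interiors are nonempty, then $E=\mathcal M\setminus G$ is closed. A closed meagre subset of a Baire space is nowhere dense. □

Quotients of Asplund spaces are Asplund. So when $X$ is Asplund, the admissibility assumption holds for every manifold.

## 6. Projections and Weak Convergence

Hare and Lewis deduce identification from a smooth projection theorem [7, Thm 3.3]. We argue in the opposite direction, and obtain that theorem in Hilbert space wherever Sections 3–5 give identifiability.

**Corollary 6.1 (smooth projections).** *Let $S$ be a closed subset of a Hilbert space, with $N_S$ the limiting normal cone. Suppose $S$ is prox-regular at $\bar x$, and the $\mathcal C^p$ manifold $\mathcal M\subseteq S$ ($p\ge2$) is identifiable at $\bar x$ for $\bar n\in N_S(\bar x)$. Then for each sufficiently small $\lambda>0$, the projections $P_S$ and $P_{\mathcal M}$ coincide and are $\mathcal C^{p-1}$ near $\bar x+\lambda\bar n$.*

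**Proof.** By [14, Thm 1.3], prox-regularity makes $P_S$ single-valued and continuous near $\bar x$. Inequality (2) gives $P_S(\bar x+\lambda\bar n)=\bar x$ for small $\lambda>0$. For $u$ near $\bar x+\lambda\bar n$, the point $x:=P_S(u)$ is therefore near $\bar x$, and $(u-x)/\lambda\in\hat\partial\delta_S(x)$ is near $\bar n$. Identifiability gives $x\in\mathcal M$, and so $x=P_{\mathcal M}(u)$.

By (3) and (4), with $g=0$, we have $u-x=Dh(x)^*\eta$ with $\|\eta\|\le\kappa\|u-\bar x\|$. Thus $\Psi(x,\eta)=(u,0)$, where

$$\Psi(x,\eta):=(x+Dh(x)^*\eta,\ h(x)).$$

Write $A:=Dh(\bar x)$. The derivative of $\Psi$ at $(\bar x,0)$ is $(d,\zeta)\mapsto(d+A^*\zeta,Ad)$, which is invertible because $AA^*$ is. So $\Psi$ has a local $\mathcal C^{p-1}$ inverse. For small $\lambda$, $P_S(u)$ is the first component of this inverse at $(u,0)$. □

Algorithms in infinite dimensions often guarantee only weak convergence. For a convex function and a finite-dimensional identifiable manifold, this is enough.

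**Corollary 6.2 (weakly convergent sequences).** *Let $\mathcal M$ be a finite-dimensional $\mathcal C^1$ manifold about $\bar x$. Suppose $f$ is convex and $\mathcal C^1$ on $\mathcal M$ near $\bar x$, and $\mathcal M$ is identifiable at $\bar x$ for $\bar v$. If $x_k\rightharpoonup\bar x$ and $\operatorname{dist}(\bar v,\partial f(x_k))\to0$, then $x_k\to\bar x$ in norm and $x_k\in\mathcal M$ for all large $k$.*

**Proof.** Put $\psi:=f-f(\bar x)-\langle\bar v,\cdot-\bar x\rangle\ge0$, and choose $v_k\in\partial f(x_k)$ converging to $\bar v$. Since $\{x_k\}$ is bounded, $\psi(x_k)\le\langle v_k-\bar v,x_k-\bar x\rangle\to0$.

Take $c$ from (7). The function $g+\langle\bar\eta,h(\cdot)\rangle-\bar v$ is $(c/2)$-Lipschitz near $\bar x$. For $x\in X$ and $z\in\mathcal M$, both near $\bar x$, it follows that

$$\psi(x)\ge\psi(z)-\frac c2\|x-z\|+c\operatorname{dist}(x,\mathcal M).$$

Hence $\psi\ge(c/2)\operatorname{dist}(\cdot,\mathcal M)$ near $\bar x$.

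Suppose $\|x_k-\bar x\|\ge R>0$ along a subsequence. Decreasing $R$, we may assume the last estimate holds on $B(\bar x,R)$ and that $\mathcal M\cap B(\bar x,2R)$ is compact. The points

$$x_k':=\bar x+R\,\frac{x_k-\bar x}{\|x_k-\bar x\|}$$

converge weakly to $\bar x$, and convexity gives $\psi(x_k')\le\psi(x_k)\to0$. So $\operatorname{dist}(x_k',\mathcal M)\to0$, and a subsequence converges in norm, necessarily to $\bar x$. This contradicts $\|x_k'-\bar x\|=R$.

Thus $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$, and identifiability applies. □

The conclusion of the next example is due to Duval and Peyré [5]. We include it to show Theorem 3.3 at work in infinite codimension.

**Example 6.3 (sparse measures).** Let $X$ be the Sobolev space $H^{-3}$ on the circle, with dual $H^3\subseteq C^2$. Let $f(\mu):=\sup\{\langle v,\mu\rangle:v\in H^3,\ \|v\|_\infty\le1\}$ be the total variation.

Fix a measure $\bar\mu=\sum_{i=1}^N\bar a_i\delta_{\bar t_i}$ with distinct atoms and nonzero weights of signs $s_i$. Slightly varying the weights $a_i$ and the positions $t_i$ gives a $2N$-dimensional manifold $\mathcal M$, on which $f=\sum s_ia_i$. At $\mu\in\mathcal M$, the vectors $w(\mu,\eta)$ are the functions $v\in H^3$ with $v(t_i)=s_i$ and $v'(t_i)=0$. Such a function is a subgradient exactly when $\|v\|_\infty\le1$.

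Suppose $\bar v\in\partial f(\bar\mu)$ satisfies $|\bar v|<1$ away from the atoms, and $\bar v''(\bar t_i)\ne0$ for each $i$. Let $\mu\in\mathcal M$ be near $\bar\mu$ and $v=w(\mu,\eta)$ near $\bar v$. Then $s_iv$ is positive and concave on a fixed interval about $\bar t_i$, with maximum $1$ at $t_i$, and $|v|<1$ outside these intervals. So condition (ii) of Theorem 3.3 holds. By Corollary 6.2, if $\mu_k\rightharpoonup\bar\mu$ and $\operatorname{dist}(\bar v,\partial f(\mu_k))\to0$, then $\mu_k$ eventually consists of exactly $N$ atoms.

## 7. Necessity of the Schur Property

This section proves Theorem 4.3(b) and shows the limits of Theorem 5.4. We write $B^*$ for the unit ball of $Y^*$.

In Examples 7.1 and 7.3 the space $Y$ lacks the Schur property, so it contains unit vectors $y_j\rightharpoonup0$. Choose unit functionals $u_j$ with $\langle u_j,y_j\rangle=1$. For $\eta\in B^*$, the functional $(\eta-\langle\eta,y_j\rangle u_j)/(1+|\langle\eta,y_j\rangle|)$ lies in $B^*$ and annihilates $y_j$. Consequently

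$$\operatorname{dist}(\eta,B^*\cap y_j^\perp)\le2|\langle\eta,y_j\rangle|\to0. \tag{10}$$

**Example 7.1 (failure of identification).** We first treat the line $\mathbf R\times\{0\}$ in $\mathbf R\times Y$. For $j\ge1$ choose a nonzero $\mathcal C^\infty$ function $\varphi_j\ge0$, supported in $(2^{-j-1},2^{-j})$, whose derivatives of orders $0,\dots,j+2$ are bounded by $2^{-j}$. The curve $\gamma(t):=\sum_j\varphi_j(t)y_j$ is $\mathcal C^\infty$. Writing $[0,\gamma(t)]$ for a line segment, define

$$F(t,y):=t^2+\operatorname{dist}\big(y,[0,\gamma(t)]\big).$$

Since the supports are disjoint, the dual formula for the distance gives

$$F(t,y)=\max_{\eta\in B^*}\Big\{t^2+\langle\eta,y\rangle-\sum_j\varphi_j(t)\max\{0,\langle\eta,y_j\rangle\}\Big\}.$$

Each function in braces is convex, because $|\varphi_j''|\le1$. So $F$ is convex and continuous, and $F(t,0)=t^2$. We claim

$$\partial F(t,0)=\{2t\}\times C(t),\qquad C(t):=\{\eta\in B^*:\langle\eta,\gamma(t)\rangle\le0\}. \tag{11}$$

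Restricting $F$ to each variable separately gives the inclusion $\subseteq$. Conversely, let $\eta\in C(t)$. The sum in the braces is a nonnegative smooth function vanishing at $t$, so its derivative vanishes there too. The function in braces is therefore a convex minorant touching $F$ at $(t,0)$ with gradient $(2t,\eta)$. This proves (11).

We have $C(0)=B^*$, and (10) shows $C$ is inner semicontinuous at $0$. So $F$ is $\mathcal C^\infty$-partly smooth at the origin relative to $\mathbf R\times\{0\}$, with $0\in\operatorname{rint}\partial F(0,0)$. Now choose $t_j$ with $\varphi_j(t_j)>0$. The inequality $F(t,y)\ge t^2$ is an equality at $(t_j,\gamma(t_j))$, and hence

$$(2t_j,0)\in\partial F(t_j,\gamma(t_j)). \tag{12}$$

These points tend to the origin from outside the line, so the line is not identifiable.

Next let $\mathcal M$ be any manifold as in Theorem 4.3(b), with defining map $h:U\to Y$. Choose $\ell\in X^*$ that does not vanish identically on $T$, and put

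$$t(x):=\langle\ell,x-\bar x\rangle,\qquad\Phi(x):=(t(x),h(x)).$$

Then $D\Phi(\bar x)$ is surjective. Let $f:=F\circ\Phi$ on a small closed ball about $\bar x$, and $f:=+\infty$ elsewhere. This function is Lipschitz near $\bar x$.

Near $\bar x$ the derivative $D\Phi$ is Lipschitz, and near the origin $\partial F$ is bounded. So there exists $\rho>0$ such that, for $x,x'$ near $\bar x$ and $\xi\in\partial F(\Phi(x))$,

$$f(x')-f(x)\ge\langle\xi,\Phi(x')-\Phi(x)\rangle\ge\langle D\Phi(x)^*\xi,x'-x\rangle-\frac\rho2\|x'-x\|^2.$$

Together with (S1) and the chain rule $\partial_Cf(x)\subseteq D\Phi(x)^*\partial F(\Phi(x))$ of [3, Thm 2.3.10], this gives

$$\hat\partial f(x)=\partial f(x)=\partial_Cf(x)=D\Phi(x)^*\partial F(\Phi(x))$$

near $\bar x$. The same inequality now shows $f$ is prox-regular at $\bar x$.

Taking $g(x):=t(x)^2$, we obtain $\Lambda(x)=C(t(x))$ from (11). This gives sharpness, inner semicontinuity, and $0\in\operatorname{rint}\partial f(\bar x)$. The second half of sub-continuity holds because the Clarke subdifferential of a Lipschitz function has closed graph. Thus $f$ is $\mathcal C^p$-partly smooth at $\bar x$ relative to $\mathcal M$.

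By the Lyusternik–Graves theorem there are points $x_j\to\bar x$ with $\Phi(x_j)=(t_j,\gamma(t_j))$ for large $j$. They lie outside $\mathcal M$, yet $f(x_j)\to f(\bar x)$, and (12) gives $2t_j\ell\in\partial f(x_j)$. So $\mathcal M$ is not identifiable at $\bar x$ for $0$.

If $\mathcal M$ is a closed affine subspace, let $h(x)$ be the class of $x-\bar x$ in $X/T$. Then $\Phi$ is affine, and $F\circ\Phi$ is convex and continuous on all of $X$. This completes the proof of Theorem 4.3(b). □

Uniqueness of the active manifold [7, Cor 4.2 and Sec 5] is lost as well. The diffeomorphism $(t,y)\mapsto(t,\gamma(t)-y)$ preserves $F$ and carries the line onto the graph of $\gamma$. So the convex function $F$ is $\mathcal C^\infty$-partly smooth at the origin relative to two manifolds that differ in every neighbourhood of it.

The remaining examples are partly smooth at every point of a line. They rest on the following construction.

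**Lemma 7.2 (prescribed multipliers).** *Let $Y$ be any Banach space. Suppose $C:\mathbf R\rightrightarrows B^*$ has convex values with nonempty norm interior, is inner semicontinuous for the norm, and has closed graph for the weak\* topology. Then*

$$F(t,y):=t^2+\sup\{\langle\eta,y\rangle-(t-s)^2:s\in\mathbf R,\ \eta\in C(s)\}$$

*is convex and continuous on $\mathbf R\times Y$, with $\partial F(t,0)=\{2t\}\times C(t)$. In particular, at each point of $\mathbf R\times\{0\}$ it is $\mathcal C^\infty$-partly smooth relative to this line, and its subdifferential has nonempty relative interior.*

**Proof.** The function $F$ is the supremum of the affine functions $2st-s^2+\langle\eta,y\rangle$, and $|F(t,y)-t^2|\le\|y\|$. So it is convex and continuous. The affine functions with $s=t$ show $\{2t\}\times C(t)\subseteq\partial F(t,0)$.

Since $F(t,0)=t^2$, any subgradient at $(t,0)$ has the form $(2t,\zeta)$. Fix $y\in Y$ and $\tau>0$. In the supremum defining $F(t,\tau y)$, terms with $(t-s)^2>2\tau\|y\|$ are smaller than those with $s=t$. Hence

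$$\langle\zeta,y\rangle\le\frac{F(t,\tau y)-t^2}{\tau}\le\sup\{\langle\eta,y\rangle:\eta\in C(s),\ (t-s)^2\le2\tau\|y\|\}.$$

Let $\tau\downarrow0$. Compactness of $B^*$ and closedness of the graph give $\langle\zeta,y\rangle\le\max_{\eta\in C(t)}\langle\eta,y\rangle$. By separation, $\zeta\in C(t)$. The last assertion follows from the formula for $\partial F(t,0)$. □

**Example 7.3 (arbitrary exceptional sets).** Let $Y$ lack the Schur property, and let $E\subseteq\mathbf R$ be nonempty, closed and nowhere dense. Put $\beta(t):=\operatorname{dist}(t,E)$. Choose continuous functions $\psi_j:\mathbf R\to[0,1]$, supported in $(2^{-j-1},2^{-j})$, and points $s_j$ with $\psi_j(s_j)=1$. Define

$$e(s):=\sum_j\psi_j(s)y_j,\qquad C(t):=\{\eta\in B^*:\langle\eta,e(\beta(t))\rangle\le\beta(t)\}.$$

On $E$ we have $C(t)=B^*$. Off $E$ the map $e\circ\beta$ is norm continuous, and $C(t)\supseteq\min\{1,\beta(t)\}B^*$. So the graph is closed and every value has interior.

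Inner semicontinuity at points of $E$ follows from (10). If $t\notin E$, $\eta\in C(t)$ and $0<\lambda<1$, then $\lambda\eta$ satisfies the constraint strictly, and so lies in $C(t')$ for all $t'$ near $t$. Thus Lemma 7.2 applies, with multiplier sets $\Lambda(t,0)=C(t)$.

Each point $(t,0)$ with $t\notin E$ is stable. On any interval about a point of $E$, the function $\beta$ takes the value $s_j$ for all large $j$. A common ball $B(\eta,r)$ would then satisfy $\langle\eta,y_j\rangle+r\le s_j$ for all large $j$, which is impossible.

By Theorem 4.2, identification fails exactly on $E\times\{0\}$. In particular, even in Hilbert space, the exceptional set of Theorem 5.4 can have positive length.

**Example 7.4 (failure at every point).** Suppose $Y$ contains an isometric copy of the continuous functions on the circle $\mathbf R/\mathbf Z$, as $C[0,1]$ and $\ell^\infty$ do. Let $d$ be the distance on the circle. For $t\in\mathbf R$ and $0<a\le1$ put $e_{t,a}(s):=\max\{0,1-d(s,t)/a\}$, and define

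$$C(t):=\{\eta\in B^*:\langle\eta,e_{t,a}\rangle\ge0\ \text{ for all }a\in(0,1]\}.$$

The graph is closed, since $t\mapsto e_{t,a}$ is norm continuous. Let $\chi_t\in B^*$ extend evaluation at $t$. Then $B(\chi_t/2,1/2)\subseteq C(t)$, so every value has interior.

To check inner semicontinuity, let $\eta\in C(t)$, and let $\mu$ be the signed measure representing $\eta$ on the continuous functions. Letting $a\downarrow0$ shows $\mu(\{t\})\ge0$. Given $\varepsilon\in(0,1)$, choose $a_0>0$ with

$$|\mu|(\{s:0<d(s,t)<2a_0\})\le\varepsilon,$$

and suppose $|t'-t|\le\varepsilon a_0$. If $a\le a_0$, then $e_{t',a}(s)=0$ whenever $d(s,t)\ge2a_0$. If $a\ge a_0$, then $\|e_{t',a}-e_{t,a}\|\le\varepsilon$. In both cases $\langle\eta,e_{t',a}\rangle\ge-\varepsilon$. Therefore $(\eta+\varepsilon\chi_{t'})/(1+\varepsilon)$ belongs to $C(t')$, and it lies within $2\varepsilon$ of $\eta$.

Lemma 7.2 now gives a continuous convex function that is partly smooth at every point of the line, with subdifferentials of nonempty relative interior.

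Suppose $B(\eta,r)\subseteq C(t)$. Then $\langle\eta,e_{t,a}\rangle\ge r$ for all $a$, so the measure representing $\eta$ has an atom of mass at least $r$ at $t$. For fixed $\eta$ and $r$ this can happen at only finitely many points of the circle. Hence no point of the line is stable, and by Theorem 3.3 the line is not identifiable at any point for any subgradient.

The admissibility assumption in Theorem 5.4 therefore cannot be dropped. For transverse spaces $C(K)$, with $K$ compact Hausdorff, we obtain a complete answer. If $K$ is scattered, then $C(K)$ is Asplund [11] and Theorem 5.4 applies. Otherwise $K$ maps continuously onto $[0,1]$, and hence onto the circle, so Example 7.4 applies.

## References

[1] J. V. Burke, J. J. Moré: On the identification of active constraints, SIAM J. Numer. Anal. 25 (1988) 1197–1211.

[2] M. Carioni, L. Del Grande: A general theory for exact sparse representation recovery in convex optimization, arXiv:2311.08072 (2023).

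[3] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley, New York (1983).

[4] D. Drusvyatskiy, A. S. Lewis: Optimality, identifiability, and sensitivity, Math. Program. 147 (2014) 467–498; extended version arXiv:1207.6628.

[5] V. Duval, G. Peyré: Exact support recovery for sparse spikes deconvolution, Found. Comput. Math. 15 (2015) 1315–1355.

[6] G. Garrigos, L. Rosasco, S. Villa: Thresholding gradient methods in Hilbert spaces: support identification and linear convergence, ESAIM Control Optim. Calc. Var. 26 (2020), article 28.

[7] W. L. Hare, A. S. Lewis: Identifying active constraints via partial smoothness and prox-regularity, J. Convex Anal. 11 (2004) 251–266.

[8] A. S. Lewis: Active sets, nonsmoothness, and sensitivity, SIAM J. Optim. 13 (2003) 702–725.

[9] A. S. Lewis, T. Tian: Identifiability, the KL property in metric spaces, and subgradient curves, arXiv:2205.02868, version of May 2022.

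[10] B. S. Mordukhovich: Variational Analysis and Generalized Differentiation I, Springer, Berlin (2006).

[11] I. Namioka, R. R. Phelps: Banach spaces which are Asplund spaces, Duke Math. J. 42 (1975) 735–750.

[12] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin (1993).

[13] R. A. Poliquin, R. T. Rockafellar: Prox-regular functions in variational analysis, Trans. Amer. Math. Soc. 348 (1996) 1805–1838.

[14] R. A. Poliquin, R. T. Rockafellar, L. Thibault: Local differentiability of distance functions, Trans. Amer. Math. Soc. 352 (2000) 5231–5249.

[15] Z. Qin, J. Liang: Partial smoothness, subdifferentials and set-valued operators, arXiv:2501.15540 (2025).

[16] S. J. Wright: Identifiable surfaces in constrained optimization, SIAM J. Control Optim. 31 (1993) 1063–1079.

[17] H. Wu, C.-p. Lee, Y. Xie: Transferability of error bounds and the Kurdyka–Łojasiewicz property under $C^1$ partial smoothness, arXiv:2605.02754 (2026).
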